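\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\H{{\mathbb H}}
\def\E{{\mathbb E}}
\def\Tr{\mathop{\rm Tr}}
\def\tr{\mathop{\rm tr}}
\def\supp{\mathop{\rm supp}}
\def\dist{\mathop{\rm dist}}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\def\hol{{\rm hol}}
\def\mN{{\sf m}_N}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\Large\bf A Master Field for the Two-Matrix Model}\\[1cm]
{\bf Abstract}\\[2mm]
\parbox{13.5cm}{\small
We construct the large $N$ limit of all mixed correlation functions of the two-matrix model from two free variables. One matrix is kept fixed. The other is obtained from a semicircular element by a differential equation whose only input is the pair correlator of the angular integral. We assume that both limiting spectral distributions are regular (finitely many cuts, no critical vanishing of the density) and that the second has no atoms. The potentials need not be convex and the coupling is arbitrary. The construction is then invertible at the level of von Neumann algebras. It is invertible in operator norm if the second density has the usual analytic square-root form and either has one cut or has each gap locked to a gap of the first. In particular, for two one-cut densities of this form, the limit generates the $C^*$-algebra of two free semicircular elements at every coupling.}
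\end{center}

\section{Introduction and main result}

Integrals over several non-commuting matrices enumerate discretized surfaces which carry matter. The basic example is the two-matrix model, which contains the Ising model on a random surface. The expected trace of a word in the two matrices is the partition function of a surface whose boundary spins spell that word. Bertola and Eynard \cite{BE} computed the simplest of these mixed correlation functions, with two boundary arcs, and raised the question of the others.

When $N\to\infty$ all the normalized traces become deterministic. They are then the moments of a single pair of operators, the {\em master field} \cite{GG}. One would like to build this pair from free variables, which act on a Fock space. One would also like the construction to be invertible, so that the interacting theory and the free one have the same algebra of observables.

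Guionnet and Shlyakhtenko achieved this for small perturbations of a Gaussian potential \cite{GS}, and their theorem was extended to classes of uniformly convex potentials in \cite{DGS,Jekel,JLS}. Some non-convex models have been expanded at very low temperature \cite{GM}. To our knowledge no invertible construction was available for interacting matrices with non-convex potentials.

The aim of this paper is to give one for the two-matrix model. It is explicit, and it holds at every coupling for regular spectra. In the one-cut phase and in the strongly coupled multi-cut phase it identifies the $C^*$-algebra of the model, and not only its weak closure.

\subsection{Definition and notation}

The model is the probability measure on pairs of $N\times N$ Hermitian matrices
\begin{equation}\label{model}
{\mathcal Z}_N^{-1}\exp\big[-N\Tr\big(V_1(M_1)+V_2(M_2)-M_1M_2\big)\big]\,{\rm d}M_1{\rm d}M_2 .
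\end{equation}
Conditionally on the eigenvalues $X={\rm diag}(x_i)$ and $Y={\rm diag}(y_i)$, it becomes the {\em angular ensemble}
\begin{equation}\label{angular}
M_1=VXV^\dagger,\qquad M_2=UYU^\dagger,\qquad \text{with weight }\ {\rm e}^{N\Tr M_1M_2}\,{\rm d}U{\rm d}V .
\end{equation}
We take $X,Y$ with spectra in $[-K,K]$ and with spectral distributions converging to $\mu,\nu$. A real coupling constant in front of $\Tr M_1M_2$ is absorbed by dilating $\mu$, so the coupling is arbitrary.

Write $\tr=N^{-1}\Tr$. By \cite[Theorem 2.11]{BGH}, for each non-commutative polynomial $P$ the expectation $\E\tr P(M_1,M_2)$ has a limit which depends only on $\mu$ and $\nu$. The convergence also holds in probability (Lemma \ref{conc}). We write the limit as $\tau(P(a,b))$, with $a,b$ self-adjoint in a von Neumann algebra with faithful normal trace $\tau$. The same limit holds for (\ref{model}) whenever its spectra stay bounded with probability tending to one and their distributions converge in probability to $\mu,\nu$; see \cite{Gui,GM} for confining polynomial potentials.

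Let $Q_\mu:(0,1)\to\R$ be the quantile function of $\mu$. A gap in the support is a jump of $Q_\mu$, and we call the point $q$ of the jump the {\em level} of the gap.

\begin{definition}
The measure $\mu$ is {\em regular} if $Q_\mu$ has finitely many jumps and is locally Lipschitz elsewhere, with
$$Q_\mu'(q)\le C\dist(q,L)^{-1/3},$$
where $L$ consists of $0$, $1$ and the levels of the gaps. It is {\em analytic regular} if its support is a finite union of disjoint intervals $[\alpha,\beta]$, on each of which it has a density $\varphi(x)\sqrt{(x-\alpha)(\beta-x)}$ with $\varphi$ real-analytic and positive on $[\alpha,\beta]$.
\end{definition}

Analytic regular measures are those of the usual off-critical case of random matrix theory, and they are regular. So are finite sums of atoms, and densities that are bounded below on a support made of finitely many intervals. Both notions are invariant under non-zero dilations.

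\subsection{Correlation functions}

The computation in \cite{BE} rests on Morozov's formula \cite{Morozov} for the pair correlator $\langle|U_{ji}|^2\rangle$ of the angular integral. Longer words were treated at finite $N$ in \cite{EP}, and in the formal topological expansion in \cite{EO}. These results give the correlation functions one degree at a time. They do not describe the operators $a$ and $b$.

We shall need only the pair correlator, through the matrix
\begin{equation}\label{mN}
\mN(Z):=\frac{\int UYU^\dagger\,{\rm e}^{N\Tr ZUYU^\dagger}{\rm d}U}{\int {\rm e}^{N\Tr ZUYU^\dagger}{\rm d}U}.
\end{equation}
In an eigenbasis of $Z$ it is diagonal, with entries $\sum_jy_j\langle|U_{ij}|^2\rangle$.

\subsection{The interpolating matrix}

Let $s'$ be a standard semicircular element free from $a,b$, and put
$$z_t:=a+tb+\sqrt t\,s',\qquad t\ge0 .$$
For $t>0$ it has a continuous density $\rho(x,t)$. Define $m(x,t)$ by
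\begin{equation}\label{defm}
\tau\big(b\,\phi(z_t)\big)=\int\phi(x)\,m(x,t)\,\rho(x,t)\,{\rm d}x\qquad\text{for all continuous }\phi .
\end{equation}
We shall see that $m(\cdot,t)$ is continuous and that it is the limit of $\mN$. Up to a change of time, $\rho$ is the density in Matytsin's hydrodynamic problem \cite{Mat,Gui}, and $m$ is the velocity minus the Hilbert transform of $\rho$.

\begin{definition}
A gap of $\nu$ of level $q$ is {\em locked} if $\rho(\cdot,t)$ has a gap of level $q$ for every $t>0$.
\end{definition}

\subsection{The main result}

The master field is given by
\begin{equation}\label{master}
\boxed{\quad \frac{{\rm d}s_r}{{\rm d}r}=m\big(a+r\,s_r,\ r^2\big),\qquad s_0=s,\qquad b=\lim_{r\to\infty}\frac{s_r}{r}\quad}
\end{equation}
where $m$ acts by functional calculus in its first variable.

\begin{theorem}\label{thW}
Let $\mu$ and $\nu$ be regular, and let $\nu$ have no atoms. Let $a$ have distribution $\mu$, and let $s$ be a standard semicircular element free from $a$. Then the differential equation (\ref{master}) has a unique norm-continuous solution in $W^*(a,s)$ such that $a+rs_r$ has density $\rho(\cdot,r^2)$ for all $r>0$. The limit $b$ exists in norm, the pair $(a,b)$ is the large $N$ limit of (\ref{angular}), and
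$$W^*(a,b)=W^*(a,s).$$
\end{theorem}

\begin{theorem}\label{thC}
Suppose in addition that $\nu$ is analytic regular and that each of its gaps is locked. Then the unital $C^*$-algebras coincide:
$$C^*(a,b)=C^*(a,s)\cong C(\supp\mu)*_{\rm red}C[-2,2].$$
A gap of $\nu$ of level $q$ and width $\delta_\nu$ is locked as soon as $\mu$ has a gap of the same level whose width satisfies $\delta_\mu\delta_\nu>(\sqrt q+\sqrt{1-q})^2$.
\end{theorem}

If $\nu$ has one cut, the locking condition is empty and Theorem \ref{thC} holds at every coupling. If the gap levels of $\nu$ are among those of $\mu$, it holds at every sufficiently large positive coupling.

\begin{coroll}\label{cor}
{\rm (i)} If $\mu$ and $\nu$ are regular and have no atoms, then $W^*(a,b)\cong L({\mathbb F}_2)$.

{\rm (ii)} Under the hypotheses of Theorem \ref{thC}, let $P$ be any self-adjoint polynomial. The level of each gap in the limiting spectral distribution of $P(M_1,M_2)$ is an integer combination of the masses of the cuts of $\mu$.

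{\rm (iii)} If $\mu$ and $\nu$ are analytic regular with one cut each, then $C^*(a,b)$ is isomorphic, with its trace, to the $C^*$-algebra of two free semicircular elements. The limiting distribution of every self-adjoint polynomial then has connected support.
\end{coroll}

Part (ii), applied to $P=M_2$, shows that the locking hypothesis cannot be dropped from Theorem \ref{thC}.

As an illustration take $V_2(y)=y^2/(2v)$. Then $m(x,t)=vx/(1+vt)$, the solution is $s_r=\sqrt{1+vr^2}\,s+vra$, and $b=\sqrt v\,s+va$, as it should be.

Equation (\ref{master}) is a reparametrization of the transport along the heat flow \cite{KM}, whose conditional version Jekel used for convex matrix models \cite{Jekel}. In the spirit of stochastic localization \cite{Eldan}, its drift is the mean of $M_2$ given a noisy observation. The point here is that this mean is again an angular pair correlator, and hence a function of a {\em single} matrix. Convexity can then be replaced by complex analysis in one variable. The function $m$ becomes singular when a gap opens in $\rho$, and the main difficulty in Theorem \ref{thW} is to carry the flow through such times.

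\section{Proofs of Theorems \ref{thW} and \ref{thC}}

Sections \ref{s1}--\ref{s4} study the function $m$ and assume only that $\mu$ and $\nu$ are regular. We write $\H$ for the upper half-plane and $m^{[1]}=(m(x,t)-m(x',t))/(x-x')$.

\subsection{The pair correlator and the complex Burgers equation}\label{s1}

We first recall results of Biane \cite{Bi1,Bi2}. For real $\beta$, $v>0$ and $\zeta\in\H$ put
$$c=a+\beta b,\qquad R=(\zeta-c-\sqrt v\,s')^{-1},\qquad G=\tau(R),\qquad \omega=\zeta-vG .$$
Then, for $y\in W^*(a,b)$,
\begin{equation}\label{sub}
\tau(yR)=\tau\big(y(\omega-c)^{-1}\big),\qquad v\,\tau\big(|\omega-c|^{-2}\big)\le1,\qquad |G|\le v^{-1/2}.
\end{equation}
The function $G$ extends continuously to the real axis, and the cube of the density is Lipschitz with constant $Cv^{-2}$. Where the density is positive, $\omega$ is non-real and analytic in $(\zeta,\beta,v)$.

Take $\beta=v=t$ and let $G(x,t)$ be the boundary value, so that $\Im G=-\pi\rho$. Both $\rho$ and its Hilbert transform $\Re G$ are H\"older of exponent $1/3$ in $x$, locally uniformly in $t$. Hence $G$ is jointly continuous.

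Let $\Omega=\{(x,t):t>0,\ \rho>0\}$, with slices $\Omega_t$. Define $n(x,t)$ by (\ref{defm}) with $a$ in place of $b$. The functions $G_a=\tau(aR)$ and $G_b=\tau(bR)$ are the Cauchy transforms of $n\rho$ and $m\rho$. So $n$ and $m$ are real-analytic on $\Omega$, and they are bounded by $K$. From (\ref{sub}) we get
\begin{equation}\label{alg}
(\zeta-tG)G-G_a-tG_b=1,
\end{equation}
whose imaginary part on $\Omega$ reads
\begin{equation}\label{ident}
x=n+tm+2t\Re G .
\end{equation}

At finite $N$ let $S$ be an independent GUE matrix and put $Z_t=M_1+tM_2+\sqrt t\,S$. The traces of $M_1^2$ and $M_2^2$ are constant, so the joint weight of $(M_1,M_2,Z_t)$ is proportional to
\begin{equation}\label{joint}
\exp N\Tr\Big(\frac{Z_tM_1}{t}+Z_tM_2-\frac{Z_t^2}{2t}\Big).
\end{equation}
The interaction $\Tr M_1M_2$ has cancelled. Thus $M_1$ and $M_2$ are independent given $Z_t$, and
\begin{equation}\label{post}
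\E[M_2\mid M_1,Z_t]=\mN(Z_t).
\end{equation}

\begin{lemma}\label{mono}
The functions $m(\cdot,t)$ and $n(\cdot,t)$ are nondecreasing on $\Omega_t$, and H\"older of exponent $1/3$ locally uniformly in $t$. For any bounded continuous extension of $m(\cdot,t)$ to $\R$,
\begin{equation}\label{mconv}
\E\tr\big(\mN(Z_t)-m(Z_t,t)\big)^2\to0 .
\end{equation}
Moreover $\tau(a\phi(z_t)b\psi(z_t))=\int\phi\psi\,nm\rho\,{\rm d}x$ for continuous $\phi,\psi$.
\end{lemma}

\begin{proof}
The map $\mN$ is the gradient of a convex, unitarily invariant function. Its eigenvalues $p_i$ are therefore ordered like the corresponding eigenvalues $\lambda_i$ of $Z_t$. Let $\gamma_N=N^{-1}\sum_i\delta_{(\lambda_i,p_i)}$. By Lemma \ref{conc} and the asymptotic freeness of $S$, the first marginal of $\gamma_N$ tends to $\rho$ in probability, and
$$\int p\,\phi(\lambda)\,{\rm d}\gamma_N=\E\big[\tr M_2\phi(Z_t)\mid Z_t\big]\to\int\phi\, m\rho\,{\rm d}x .$$
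Along a subsequence on which these limits hold almost surely, any limit of $\gamma_N$ has monotone support and a first marginal without atoms. It is thus carried by the graph of a nondecreasing function, which must be $m$. The same argument applies to $n$.

In (\ref{ident}) the increments of $n$ and $tm$ have the same sign, so each is bounded by the increment of $x-2t\Re G$. This gives the H\"older bound. The convergence of $\gamma_N$ then gives (\ref{mconv}) and its analogue for $n$. The last formula follows from conditional independence.
\end{proof}

On $\Omega$ define
$$f:=m+\overline G=u+i\pi\rho,\qquad h:=x-tf=n+tG .$$
The next lemma is Matytsin's equation \cite{Mat,Gui}. We derive it directly.

\begin{lemma}\label{burgers}
On $\Omega$ we have $\partial_tf+f\partial_xf=0$. Also $\partial_t\rho+\partial_x(\rho u)=0$ as distributions on $\R\times(0,\infty)$.
\end{lemma}

\begin{proof}
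Let a prime denote $\partial_\zeta$ and a dot $\partial_\beta+\partial_v$. By (\ref{sub}), $\partial_vG=-GG'$ and $\partial_vG_a=-GG_a'$. Also $\partial_\beta G=-G_b'$. By Lemma \ref{mono}, $\partial_\beta G_a=\tau(aRbR)=-H'$, where $H$ is the Cauchy transform of $nm\rho$. Hence
$$\dot G=-G_b'-GG',\qquad \dot G_a=-H'-GG_a' .$$
The first equation gives the continuity equation.

On $\Omega$ the function $k=G_a-nG$ is real. The imaginary part of $\dot G_a-n\dot G$, divided by $\Im G$, gives
$$\dot n=-n'(m+G+\overline G)-k' .$$
Eliminating $G_b$ by (\ref{alg}) gives
$$(tG)^{\displaystyle\cdot}=(tG-x)G'+G_a'=-tfG'+k'+n'G .$$
The sum of these two equations is $\dot h=-fh'$, which is equivalent to the claim.
\end{proof}

The map $(x,t)\mapsto(h,f)$ embeds $\Omega$ in $\C^2$, since $t=-\Im h/\Im f$ and $x=h+tf$. By the lemma its tangent planes are complex lines. We give $\Omega$ the resulting complex structure, in which $h$ and $f$ are holomorphic.

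\subsection{Lower bound on the density}\label{s2}

Let $0=q_0<\dots<q_p=1$ consist of $0$, $1$ and the levels of all gaps of $\mu$ and $\nu$. Let $d_0(q)$ be the distance from $q$ to this set, and let $x(q,t)$ be the quantile function of $z_t$.

\begin{lemma}\label{lower}
On each band $q_{j-1}<q<q_j$ the function $x(\cdot,t)$ is locally Lipschitz, with $\partial_qx\le C(1+t)\,d_0(q)^{-1/3}$. Consequently
\begin{equation}\label{rho3}
\rho(x(q,t),t)^3\ge C^{-3}(1+t)^{-3}d_0(q).
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $Z_t/(1+t)$ are the positions at time $t/(1+t)$ of non-intersecting Brownian bridges (Appendix \ref{app}). Take as endpoints the $N$-quantiles of $\mu$ and $\nu$, adding $i/N^2$ to the $i$-th to make them distinct.

Compare the bridges of one band with an isolated family of as many bridges. For its endpoints, at both ends, take the similarly perturbed quantiles of a semicircle of radius $R_0$. The derivative of that quantile function is comparable to $R_0\,d_0^{-1/3}$. For large $R_0$ the isolated family thus has the larger spacings at both ends. By Lemma \ref{gap}(a) it has the larger mean spacings at all times.

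The angular ensemble with two equal semicircular spectra converges to a jointly semicircular pair. Indeed it arises by conditioning a Gaussian model with variances $v$ and covariance $0<w<v$, whose coupling $w/(v^2-w^2)$ takes every positive value. So at each time the isolated family converges to a semicircle, of radius at most $R_0+1$. Letting $N\to\infty$ gives the bound on $\partial_qx$.
\end{proof}

We also have $|x(q,t)-x(q,t')|\le\|z_t-z_{t'}\|$. So $x$ extends continuously to each closed band, for $t\ge0$. Let $\overline\Omega$ be the closure of $\Omega$ in $\{t>0\}$. Its slices are the closures of the $\Omega_t$, so by Lemma \ref{mono} the functions $m,n,f,h$ extend continuously to $\overline\Omega$. On $\overline\Omega$, the density can vanish only at the points
$$e_j^\pm(t)=x(q_j\pm0,t).$$

Inside a band, Lemma \ref{burgers} becomes
$$\partial_tx=u,\qquad \partial_t^2x=\frac{\pi^2}{3}\,\partial_q\rho^3 .$$
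In particular $\dot e_j^\pm=u(e_j^\pm,t)$. Suppose that $\rho(e_j^+,t)=0$ on an interval of times. Integration over $q$ gives there
$$\partial_t^2\Big(\frac1\epsilon\int_{q_j}^{q_j+\epsilon}x\,{\rm d}q\Big)=\frac{\pi^2}{3\epsilon}\,\rho\big(x(q_j+\epsilon,t),t\big)^3 .$$
By (\ref{rho3}) the right side is bounded below as $\epsilon\to0$. We conclude, arguing likewise for $e_j^-$:
\begin{equation}\label{convex}
\text{on intervals where $\rho$ vanishes on them, $e_j^+$ is strictly convex and $e_j^-$ is strictly concave.}
\end{equation}

For $0<j<p$ the width $\delta_j=e_j^+-e_j^-$ is therefore convex wherever it is positive, and its zero set is an interval. Suppose that $\delta_j(t_0)=0<\delta_j(t)$ for some $t>t_0>0$. Then $\delta_j$ grows at least linearly from then on. Since $z_t/t\to b$ in norm, $q_j$ is the level of a gap of $\nu$, and this gap is not locked.

\subsection{Edges, cusps and tacnodes}\label{s3}

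The singularities found below are those familiar from limit shapes of dimer models \cite{KO,ADPZ}. We need quantitative bounds, so we give a direct argument.

\begin{proposition}\label{local}
Each point $(x_0,t_0)\in\overline\Omega$ is of one of the following types.

{\rm (A)} For $t$ near $t_0$, the function $m(\cdot,t)$ agrees on $\Omega_t$ near $x_0$ with a function holomorphic in a fixed disc about $x_0$ and bounded uniformly in $t$.

{\rm (B)} The point lies at a level $q_j$ with $\delta_j(t_0)=0<\delta_j(t)$ for $t>t_0$. Put $\sigma=t-t_0$ and $\xi=x-x_0-f(x_0,t_0)\sigma$. For small $\sigma>0$, $\rho$ vanishes at $\xi=0$, and for $x,x'\in\Omega_t$ near $x_0$,
\begin{equation}\label{twobounds}
m^{[1]}\le\frac{2+2\sqrt2}{\sigma}+C,\qquad m^{[1]}\le C\big(|\xi|+|\xi'|\big)^{-2/3}.
\end{equation}

Moreover, if $\rho(x_0,t_0)=0$ at a level $q_j$ with $0<j<p$, then $\delta_j>0$ at times arbitrarily near $t_0$.
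\end{proposition}

\begin{proof}
Points of $\Omega$ are of type (A). So let $\rho(x_0,t_0)=0$, at level $q_j$, and let $f_0=f(x_0,t_0)\in\R$.

{\em Step 1: a local equation.} Every interval of times contains a $t$ at which both values $f(e_j^\pm,t)$ differ from $f_0$. Otherwise two closed sets would cover the interval, and one of them would contain a subinterval. There we would have $\rho=0$ and $\dot e=f_0$ for one of the two curves, contrary to (\ref{convex}). Choose two such times $t_-<t_0<t_+$. For small $\epsilon$ let
$$\mathcal U=\{(x,t)\in\Omega:\ |q-q_j|<\epsilon,\ t_-<t<t_+\}.$$
We have $f\ne f_0$ on the compact part of $\partial\mathcal U$ where $t=t_\pm$ or $|q-q_j|=\epsilon$. On the rest of $\partial\mathcal U$, $f$ is real. Hence $f:\mathcal U\to\H$ is proper, of some finite degree $l$, over a small upper half-disc $D^+$ centred at $f_0$.

The elementary symmetric functions of the values of $h$ on the fibres are bounded and holomorphic in $D^+$. Their imaginary parts tend to zero on the real axis, because $\Im h=-t\Im f$. They thus extend to the disc by reflection. The resulting monic polynomial has only real roots for real $f$. By Rellich's theorem \cite{Rellich} its roots are analytic functions $h_1,\dots,h_l$ near $f_0$, real on the real axis. They are distinct functions, because $(h,f)$ is injective.

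Put $w=f-f_0$ and $g_k(w)=h_k(f_0+w)+t_0(f_0+w)-x_0$. We have shown that a point near $(x_0,t_0)$ lies in $\Omega$ if and only if one of the equations
\begin{equation}\label{loceq}
\xi=g_k(w)+\sigma w
\end{equation}
has a small root $w\in\H$, and that then $w=f-f_0$.

Only the $g_k$ that vanish at $0$ to order at least two can contribute. None vanishes identically, since $(x_0,t_0)\notin\Omega$. Set $\sigma=0$ and count the roots in $\H$. Order two gives one root for one sign of $\xi$. Order three gives one root for each sign. A higher order gives at least two roots for some sign. But $f$ is single-valued, and two distinct $g_k$ cannot share a root for an interval of $\xi$. Three cases remain: one function of order two, two functions of order two with opposite signs, or one function of order three.

In what follows, ``$\hol$'' denotes a function of $\xi$ that is holomorphic in a fixed disc, real on the real axis and bounded uniformly in $\sigma$.

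{\em Step 2: edges and tacnodes.} Let $g_\pm=\mp w^2/\kappa_\pm+O(w^3)$ with $\kappa_\pm>0$. By Weierstrass preparation, the two small roots of (\ref{loceq}) are $p_\pm\pm'\sqrt{\pm k_\pm(e_\pm-\xi)}$, where $\pm'$ is an independent sign. Here $p_\pm,k_\pm$ are analytic in $(\xi,\sigma)$, $k_\pm(0,0)=\kappa_\pm$, and
$$e_\pm=\pm\kappa_\pm\sigma^2/4+O(\sigma^3),\qquad p_\pm=\pm\kappa_\pm\sigma/2+O(|\xi|+\sigma^2).$$
The function $g_+$ produces support on $\xi\ge e_+$, and $g_-$ on $\xi\le e_-$. Comparing imaginary parts and reflecting, we find
$$G=\sqrt{k_+(e_+-\xi)}-\sqrt{k_-(\xi-e_-)}+\hol ,$$
where a term is omitted if the corresponding $g_\pm$ is absent. Recall that $m=u-\Re G$. If only one of $g_\pm$ is present, this gives $m=\hol$ on the support, which is type (A).

If both are present, then for $\sigma>0$ there is a gap around $\xi=0$. With one and the same function $\hol$,
$$m=p_++\sqrt{k_-(\xi-e_-)}+\hol\quad(\xi\ge e_+),\qquad m=p_--\sqrt{k_+(e_+-\xi)}+\hol\quad(\xi\le e_-).$$
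The gap has width $e_+-e_-=\frac14(\kappa_++\kappa_-)\sigma^2(1+O(\sigma))$. For two points on the same side, $m^{[1]}\le1/\sigma+C$. For two points on opposite sides, at distance $L\ge e_+-e_-$,
$$m^{[1]}\le\frac{(\kappa_++\kappa_-)\sigma}{2L}+\frac{\sqrt{\kappa_+}+\sqrt{\kappa_-}}{\sqrt L}+C\le\frac{2+2\sqrt2}{\sigma}+C' .$$
In both situations $m^{[1]}\le C(|\xi|+|\xi'|)^{-1/2}$ as well. This is type (B).

{\em Step 3: cusps.} Let $g=\pm\kappa w^3+O(w^4)$ with $\kappa>0$. For non-real $\xi$ no root of (\ref{loceq}) is real. Counting at $\sigma=0$, we find exactly one small root $w(\xi,\sigma)\in\H$ when $\mp\Im\xi>0$. It is holomorphic in $\xi$. As $\xi$ becomes real, $\Im w\to\pi\rho$, and $w\to f-f_0$ at points of $\Omega$.

For the upper sign, subtract the Cauchy transform of $\rho$ in the lower half-disc and reflect. This gives $m=f-\overline G=\hol$, which is type (A). A gap is present for $\sigma<0$.

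For the lower sign, $w+G$ extends by reflection, so $u+\Re G=\hol$. The sum of the three small roots is also $\hol$. Hence on $\Omega$
$$m=-w_0+\hol ,$$
where $w_0$ is the real root. Let $\sigma>0$ and rescale $w=\sqrt{\sigma/\kappa}\,y$, which turns the right side of (\ref{loceq}) into a multiple of $y-y^3+o(1)$. The other two solutions of $y-y^3=y_0-y_0^3$ are real and distinct when $y_0^2<4/3$. So there is a gap around $\xi=0$, and on $\Omega$ we have $\kappa w_0^2\ge(\frac43-o(1))\sigma$. Here $o(1)$ tends to zero as the neighbourhood shrinks. For two points of $\Omega_t$,
$$-\frac{\xi-\xi'}{w_0-w_0'}\ge\Big(\frac12-o(1)\Big)\kappa(w_0^2+w_0'^2)-\sigma\ge\frac\kappa9\,(w_0^2+w_0'^2)\ge\frac\sigma4 .$$
Since $|\xi|\le C|w_0|^3$, both bounds (\ref{twobounds}) follow, and this is type (B).

In each case we found a gap at, or arbitrarily near, the time $t_0$. This proves the last assertion.
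\end{proof}

\subsection{Small times}\label{s4}

\begin{proposition}\label{start}
For small $t>0$, the function $m(\cdot,t)$ is the restriction of a function holomorphic in a fixed neighbourhood of $\supp\mu$ and bounded uniformly in $t$. If $\mu$ is analytic regular, the same holds for $u(\cdot,t)$.
\end{proposition}

\begin{proof}
The zero set of $\delta_j$ is an interval. So for some $t_1>0$, each $\delta_j$ is either positive or identically zero on $(0,2t_1)$. In the second case $\rho>0$ at level $q_j$, by the last assertion of Proposition \ref{local}. Thus for $t\le t_1$ the set $\Omega_t$ consists of a fixed number of intervals $(\alpha_i(t),\beta_i(t))$, with $\alpha_i$ strictly convex and $\beta_i$ strictly concave. Let $I_i=[\alpha_i(0),\beta_i(0)]$, and let $G_i$ be the Cauchy transform of the part of $\rho(\cdot,t)$ in the $i$-th interval.

Fix $i$ and a small $t>0$. On the quadrilateral $t\le t'\le t_1$, $\alpha_i(t')\le x\le\beta_i(t')$, consider the holomorphic function
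$$\psi_t(x,t')=x-(t'-t)f(x,t')=h+tf .$$
It maps the interior into the lower half-plane. On the bottom side it equals $x$. On the left side it equals $\alpha_i-(t'-t)\dot\alpha_i$, which is strictly decreasing in $t'$. On the right side it is strictly increasing. These three sides are therefore mapped bijectively onto a real segment.

As $t\to0$, the image of the top side tends to an arc disjoint from $I_i$, whose endpoints lie on either side of $I_i$ by strict convexity. Choose a fixed open rectangle $D\supset I_i$, symmetric about $\R$, whose closure misses this arc. By the argument principle, for small $t$ each point of its lower half $D^-$ has exactly one preimage.

So $F_t=f\circ\psi_t^{-1}$ is holomorphic in $D^-$. It extends continuously to $D\cap\R$, where it equals $f(\cdot,t)$ on the $i$-th interval and is real elsewhere. Hence $A_{i,t}=F_t-G_i$ extends holomorphically to $D$ by reflection.

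By (\ref{sub}) we have $|\Im\psi_t|\le\sqrt{t'}$ and $|f|\le K+1/\sqrt{t'}$. Therefore $|A_{i,t}(\zeta)|\le K+2/|\Im\zeta|$. Multiply by $(\zeta-\zeta_-)(\zeta-\zeta_+)$, where $\zeta_\pm$ are the real points of a slightly smaller rectangular contour. The maximum principle then bounds $A_{i,t}$ on compact subsets of $D$, uniformly in $t$. On the $i$-th interval,
\begin{equation}\label{mA}
m=A_{i,t}-\sum_{k\ne i}G_k .
\end{equation}

We claim that the $I_i$ are disjoint. Otherwise let $x_0$ belong to two of them, and let $i$ be the largest index with $x_0\in I_i$. Then $x_0=\beta_{i-1}(0)=\alpha_i(0)$. Let $q$ be the level between these two intervals. By (\ref{mA}), $\sum_{k<i}G_k(\alpha_i(t))$ stays bounded as $t\to0$. Fatou's lemma gives
$$\int_0^q\frac{{\rm d}q'}{x_0-Q_\mu(q')}<\infty .$$
But $Q_\mu$ has no jump at $q$, so it is Lipschitz near $q$ and the integral diverges. The $I_i$ are thus the components of $\supp\mu$, and (\ref{mA}) proves the first assertion.

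Now let $\mu$ be analytic regular, and let $t\to0$ along a subsequence on which $A_{i,t}$ converges. We obtain $f=F_0(h)$ wherever $h\in D^-$, with
$$F_0(\zeta)=A(\zeta)+B(\zeta)\sqrt{(\zeta-\alpha_i(0))(\zeta-\beta_i(0))}.$$
Here $A$ and $B$ are holomorphic near $I_i$ and real on $\R$. For small $t$ and $x$ in the $i$-th interval, $h=x-tf$ lies in $D^-$, close to $I_i$. Hence $h$ and $\bar h$ are roots of
$$\big(x-\zeta-tA(\zeta)\big)^2-t^2B(\zeta)^2(\zeta-\alpha_i(0))(\zeta-\beta_i(0))=0 .$$
By Rouch\'e's theorem this equation has exactly two roots near $I_i$, for complex $(x,t)$ near $I_i\times\{0\}$. Their sum is holomorphic in $(x,t)$ and equals $2x$ at $t=0$. So $u=(2x-h-\bar h)/(2t)$ is holomorphic there.
\end{proof}

\subsection{Construction of the flow}\label{s5}

At finite $N$, keep $M_1$ and the independent GUE matrix $S$, and solve
$$\frac{{\rm d}\Sigma_r}{{\rm d}r}=\mN(M_1+r\Sigma_r),\qquad\Sigma_0=S .$$
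The field $\mN$ is Lipschitz and has operator norm at most $K$. By (\ref{post}) with $t=r^2$, the right side is the conditional mean velocity of $S+rM_2$. So, given $M_1$, the laws of $\Sigma_r$ and of $S+rM_2$ solve the same continuity equation with the same initial value. Hence
\begin{equation}\label{samelaw}
(M_1,\Sigma_r)\ \text{ has the law of }\ (M_1,S+rM_2).
\end{equation}

Along a subsequence, all expected joint moments of $M_1$ and of the $\Sigma_r$, $r$ rational, converge. They define bounded operators $a,s_r$ in a tracial von Neumann algebra $\mathcal M$, with $\|s_r-s_{r'}\|\le K|r-r'|$. We extend $s_r$ to real $r$ by continuity. The element $s=s_0$ is semicircular and free from $a$. By (\ref{samelaw}), $a+rs_r$ has density $\rho(\cdot,r^2)$. From now on $z_t$ denotes $a+\sqrt t\,s_{\sqrt t}$.

Extend $m$ to a bounded continuous function on $\R\times(0,\infty)$. By (\ref{mconv}) and dominated convergence we may replace $\mN$ by $m$ in the integrated equation. Riemann sums and polynomial approximation then give
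$$s_r=s+\int_0^rm(a+vs_v,v^2)\,{\rm d}v .$$
The integrand is norm-continuous for $v>0$, so (\ref{master}) holds in norm.

By (\ref{ident}), with $t=r^2$,
\begin{equation}\label{tail}
\frac{{\rm d}}{{\rm d}r}\frac{s_r}r=-\frac{s_r-rm(z_t,t)}{r^2},\qquad s_r-rm(z_t,t)=\frac{n(z_t,t)-a}{r}+2r\Re G(z_t,t).
\end{equation}
The last expression has norm at most $2K/r+2$. So $b=\lim s_r/r$ exists in norm. By (\ref{samelaw}), the pair $(a,b)$ is the large $N$ limit of $(M_1,M_2)$.

When $\nu$ has no atoms the convergence is faster:
\begin{equation}\label{fast}
\|s_r-rb\|\to0 .
\end{equation}
By (\ref{tail}) it suffices to show that $\sqrt t\,\sup_{x\in\Omega_t}|G(x,t)|\to0$. In $G=\tau((\omega-c)^{-1})$, where $c=a+tb$, split the spectrum of $c$ according to whether $|\omega-c|\le\epsilon t$. The Cauchy--Schwarz inequality and (\ref{sub}) give
$$\limsup_{t\to\infty}\sqrt t\,\sup|G|\le\sup_y\nu([y,y+3\epsilon])^{1/2}.$$
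The right side tends to zero with $\epsilon$.

\subsection{Proof of Theorem \ref{thW}}

Let $s_r$ and $\tilde s_r$ be two solutions of the differential equation in a tracial von Neumann algebra, with the same $a$ and with the prescribed densities. Put $\Delta(t)=\tau((s_r-\tilde s_r)^2)$, where $t=r^2$. The formula
$$\tau\big(\phi(z_t)\psi(\tilde z_t)\big)=\int\phi(x)\psi(x')\,{\rm d}\gamma_t$$
defines a probability measure $\gamma_t$, both of whose marginals are $\rho(\cdot,t)$. Since $z_t-\tilde z_t=r(s_r-\tilde s_r)$,
\begin{equation}\label{Delta}
\Delta=\frac1t\int(x-x')^2\,{\rm d}\gamma_t,\qquad \frac{{\rm d}\Delta}{{\rm d}t}=\frac1t\int(x-x')^2\,m^{[1]}\,{\rm d}\gamma_t .
\end{equation}

{\em Backward uniqueness.} Since $m^{[1]}\ge0$, $\Delta$ is nondecreasing. Take the two copies of our solution in the amalgamated free product $\mathcal M*_{W^*(a,b)}\mathcal M$. They have the same $a$ and $b$, so $\Delta\to0$ at infinity by (\ref{fast}). Hence $\Delta\equiv0$ and $s=\tilde s$. An element whose two copies coincide lies in the amalgamated subalgebra. Thus $s\in W^*(a,b)$.

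{\em Forward uniqueness.} Suppose that $\Delta(0)=0$. By Proposition \ref{start} and Gronwall's lemma, $\Delta=0$ for small $t$. It remains to show that $\Delta(t_0)=0$ implies $\Delta=0$ slightly beyond $t_0$.

Cover $\overline{\Omega_{t_0}}$ by finitely many of the neighbourhoods of Proposition \ref{local}. For pairs $x,x'$ that lie in no common neighbourhood, or in one of type (A), $m^{[1]}$ is bounded. If there is no point of type (B), Gronwall's lemma finishes the argument.

Otherwise let $d(x)$ be the distance, at time $t_0+\sigma$, to the finitely many points $\xi=0$ attached to the points of type (B). The density vanishes at these points and is H\"older of exponent $1/3$. So the set $\{d\le\ell\}$ has mass at most $C\ell^{4/3}$.

Split the second integral in (\ref{Delta}) and use the second bound in (\ref{twobounds}). For small $\ell$, if $x$ and $x'$ are within $\ell$ of the same point, the integrand is at most $C\ell^{4/3}$. For all other pairs, $m^{[1]}\le C\ell^{-2/3}$. Therefore
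$$\frac{{\rm d}\Delta}{{\rm d}t}\le C\big(\ell^{-2/3}\Delta+\ell^{8/3}\big).$$
The choice $\ell=\Delta^{3/10}$ gives ${\rm d}\Delta/{\rm d}t\le C\Delta^{4/5}$, and so
$$\Delta\le C\sigma^5 .$$

We finish as in Nagumo's uniqueness criterion. By the first bound in (\ref{twobounds}), the function $\sigma^{-(2+2\sqrt2)}{\rm e}^{-C\sigma}\Delta$ is nonincreasing. It tends to zero as $\sigma\to0$, because
$$2+2\sqrt2<5 .$$
Hence it vanishes, and uniqueness is proved.

Apply this to the two copies of our solution in $\mathcal M*_{W^*(a,s)}\mathcal M$. We get $s_r\in W^*(a,s)$ for all $r$, and so $b\in W^*(a,s)$. The joint law of the free pair $(a,s)$ is determined by $\mu$, so the theorem follows. \qed

\subsection{Proofs of Theorem \ref{thC} and Corollary \ref{cor}}

By the end of Section \ref{s2}, a point of type (B) comes from a gap of $\nu$ that is not locked. Under the hypotheses of Theorem \ref{thC}, every point is therefore of type (A). Use Propositions \ref{local} and \ref{start} and a partition of unity. For $t$ in any bounded interval, $m(\cdot,t)$ then agrees on the spectrum of $z_t$ with a real function $\phi_t$ whose support and $C^2$ norm are uniformly bounded.

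Such functions satisfy $\int|k\,\hat\phi_t(k)|\,{\rm d}k\le C$. Since $\|{\rm e}^{iky}-{\rm e}^{iky'}\|\le|k|\,\|y-y'\|$ for self-adjoint $y,y'$, they are uniformly Lipschitz for the operator norm.

Let $\mathcal B\subset\mathcal M$ be a unital $C^*$-algebra containing $a$, and let $[y]$ denote the class of $y$ in the Banach space $\mathcal M/\mathcal B$. As $\mathcal B$ is stable under functional calculus, $\|[\phi_t(y)]\|\le C\|[y]\|$ for self-adjoint $y$. Equation (\ref{master}) gives
$$\Big\|\frac{{\rm d}}{{\rm d}r}[s_r]\Big\|\le Cr\,\|[s_r]\|$$
on bounded intervals. So if one $s_r$ lies in $\mathcal B$, all of them do. Taking $\mathcal B=C^*(a,s)$, we obtain $b\in C^*(a,s)$.

Now take $\mathcal B=C^*(a,b)$. Put $\epsilon=1/t$ and $y_\epsilon=z_t/t$, so that $y_\epsilon\to b$ in norm as $\epsilon\to0$. By (\ref{master}) and (\ref{ident}),
\begin{equation}\label{mirror}
\frac{{\rm d}y_\epsilon}{{\rm d}\epsilon}=\frac12\big(a-n(z_t,t)\big)+\Re h(z_t,t).
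\end{equation}
The element $y_\epsilon$ has the distribution of $b+\epsilon a+\sqrt\epsilon\,s'$. This is the interpolating element of the model with $\mu$ and $\nu$ exchanged. As functions of $x/t$, our $n$ and $\Re h$ are the functions $m$ and $u$ of that model at time $\epsilon$.

Since $\nu$ is analytic regular, both parts of Proposition \ref{start} apply to the exchanged model. So (\ref{mirror}) gives $\|{\rm d}[y_\epsilon]/{\rm d}\epsilon\|\le C\|[y_\epsilon]\|$ for small $\epsilon$. As $[y_0]=0$, we have $s_r\in C^*(a,b)$ for large $r$, and hence for $r=0$. Thus $C^*(a,b)=C^*(a,s)$. This algebra is the reduced free product, because $a$ and $s$ are free and $\tau$ is faithful.

To prove the locking criterion, compare the lowest $qN$ bridges with an isolated family that starts at $Q_\mu(q-0)$ and ends at $Q_\nu(q-0)$. That family is a shifted GUE process of size $qN$. By Lemma \ref{gap}(b),
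$$x(q-0,t)\le Q_\mu(q-0)+tQ_\nu(q-0)+2\sqrt{qt}.$$
Together with the symmetric bound for the upper bridges, this shows that the gap at time $t$ has width at least
$$\delta_\mu+t\delta_\nu-2\sqrt t\,\big(\sqrt q+\sqrt{1-q}\big).$$
Under the stated condition this is positive for all $t$. \qed

\medskip
We turn to the corollary. Part (i) holds because a free product of two diffuse separable abelian von Neumann algebras is $L({\mathbb F}_2)$.

For (ii) we use Germain's theorem \cite{Germain}: the canonical map from the full to the reduced free product of two separable nuclear $C^*$-algebras, taken with respect to faithful states, is an isomorphism in $K$-theory. The full free product of $C(\supp\mu)$ and $C[-2,2]$ is homotopy equivalent to $C(\supp\mu)$. So the trace of any projection in $C^*(a,b)$ is an integer combination of the masses of the cuts of $\mu$. The level of a gap of $P(a,b)$ is such a trace.

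In (iii), the quantile map identifies $(C^*(a),\tau)$ with $(C^*(s),\tau)$, and the last assertion follows from (ii). \qed

\section{Conclusions}

For regular spectra, with $\nu$ free of atoms, all planar mixed correlation functions are generated from the pair correlator by the single equation (\ref{master}). When a gap opens, the drift ceases to be Lipschitz, but the flow remains invertible in the weak closure. When no gap has to be opened and $\nu$ is analytic regular, the flow is invertible in norm.

Two cases remain untreated. The first is that of critical densities, which vanish inside a cut or faster than a square root at an edge. Lemma \ref{lower} fails for them. Regularity is an assumption on the limiting densities, and we have not studied for which potentials it holds.

The second concerns the $C^*$-algebra when both spectra have gaps that are not locked. It is natural to expect the reduced free product $C^*(a)*_{\rm red}C^*(b)$ when no gap is locked and no transition is taking place, so that $K$-theory would distinguish the phases of the model. We have not proved this.

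\appendix
\section{Two lemmas on non-intersecting bridges}\label{app}

By (\ref{joint}) and the Harish-Chandra--Itzykson--Zuber formula, the eigenvalues of $Z_t$ have density proportional to
$$\det\big[{\rm e}^{N\lambda_ix_j/t}\big]\,\det\big[{\rm e}^{N\lambda_iy_j}\big]\,{\rm e}^{-N\sum_i\lambda_i^2/2t}.$$
By the Karlin--McGregor formula, the $\lambda_i/(1+t)$ are therefore the positions at time $t/(1+t)$ of Brownian bridges of variance $1/N$, going from the ordered $x_i$ to the ordered $y_i$ in unit time and conditioned not to meet. Coinciding endpoints are treated by continuity.

\begin{lemma}\label{conc}
In the ensemble (\ref{angular}), $\tr P(M_1,M_2)$ converges in probability for every polynomial $P$.
\end{lemma}

\begin{proof}
The expectations converge by \cite{BGH}, so it suffices to show that the traces are asymptotically deterministic. The law of the bridges is a Gaussian measure restricted to a convex set. By Pr\'ekopa's theorem and the Brascamp--Lieb inequality, $\tr\phi(Z_t)$ has variance $O(N^{-2})$ for Lipschitz $\phi$. By asymptotic freeness and induction on $k$, $\tr(M_1+tM_2)^k$ is asymptotically deterministic for all $t>0$. Hence so is the sum of the traces of all words with given numbers of each letter.

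Let $P$ be a word of length $k$. The loop equation of the unitary integral, obtained by integration by parts in $U$, expresses $\tr(P[M_1,M_2])$ through products of traces of total length $k$, up to an error $O(1/N)$ in $L^2$. By induction on the length, exchanging two adjacent letters changes a trace by an asymptotically deterministic amount. Each individual trace is therefore asymptotically deterministic.
\end{proof}

Part (a) of the next lemma is the gap monotonicity of Aggarwal and Huang \cite[Proposition 5.1]{AH}, and part (b) is the height monotonicity of Corwin and Hammond \cite{CH}. We include a short proof of the form we use.

\begin{lemma}\label{gap}
Let $\lambda_1<\dots<\lambda_N$ be non-intersecting bridges, and let $J$ be an interval of indices. Let $(\tilde\lambda_i)_{i\in J}$ be another family of non-intersecting bridges of the same variance.

{\rm (a)} If $\lambda_{i+1}-\lambda_i\le\tilde\lambda_{i+1}-\tilde\lambda_i$ at times $0$ and $1$ for $i,i+1\in J$, the same holds in expectation at all times.

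{\rm (b)} If $1\in J$ and $\lambda_i\le\tilde\lambda_i$ at times $0$ and $1$ for $i\in J$, the same holds in expectation at all times.
\end{lemma}

\begin{proof}
Discretize time with mesh $\epsilon$ and put $g_i=\lambda_{i+1}-\lambda_i$. Replace the conditioning by the weight $\exp(-\epsilon\sum\phi(g_i))$, summed over indices and times, where $\phi(g)=\Lambda\min(g,0)^2$. The resulting measure is strongly log-concave, so its Langevin dynamics converges to it.

Let $\nabla^2$ be the discrete Laplacian in time. The Langevin drifts of $\lambda_i$ and $g_i$ are
$$\frac N\epsilon\nabla^2\lambda_i+\epsilon\big(\phi'(g_i)-\phi'(g_{i-1})\big),\qquad \frac N\epsilon\nabla^2g_i+\epsilon\big(\phi'(g_{i+1})-2\phi'(g_i)+\phi'(g_{i-1})\big).$$
Since $\phi'$ is nondecreasing, each drift is nondecreasing in the other variables of its own kind. Since $\phi'\le0$, removing the bridges outside $J$ can only increase the drifts of the gaps. In case (b) it can also only increase the drifts of the positions.

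Drive the two dynamics with the same noise, starting from ordered data. The comparison theorem for cooperative differential equations preserves the order. Pass to equilibrium, then let $\epsilon\to0$ and $\Lambda\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AH} A. Aggarwal, J. Huang, ``Strong characterization for the Airy line ensemble'', arXiv:2308.11908.
\bibitem{ADPZ} K. Astala, E. Duse, I. Prause, X. Zhong, ``Dimer models and conformal structures'', arXiv:2004.02616.
\bibitem{BGH} S. Belinschi, A. Guionnet, J. Huang, ``Large deviation principles via spherical integrals'', arXiv:2004.07117.
\bibitem{BE} M. Bertola, B. Eynard, ``Mixed correlation functions of the two-matrix model'', hep-th/0303161.
\bibitem{Bi1} P. Biane, ``On the free convolution with a semi-circular distribution'', Indiana Univ. Math. J. {\bf 46} (1997).
\bibitem{Bi2} P. Biane, ``Processes with free increments'', Math. Z. {\bf 227} (1998).
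\bibitem{CH} I. Corwin, A. Hammond, ``Brownian Gibbs property for Airy line ensembles'', Invent. Math. {\bf 195} (2014).
\bibitem{DGS} Y. Dabrowski, A. Guionnet, D. Shlyakhtenko, ``Free transport for convex potentials'', arXiv:1701.00132.
\bibitem{Eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme'', Geom. Funct. Anal. {\bf 23} (2013).
\bibitem{EO} B. Eynard, N. Orantin, ``Topological expansion and boundary conditions'', arXiv:0710.0223.
\bibitem{EP} B. Eynard, A. Prats Ferrer, ``2-matrix versus complex matrix model, integrals over the unitary group as triangular integrals'', hep-th/0502041.
\bibitem{Germain} E. Germain, ``$KK$-theory of reduced free-product $C^*$-algebras'', Duke Math. J. {\bf 82} (1996).
\bibitem{GG} R. Gopakumar, D. Gross, ``Mastering the master field'', Nucl. Phys. B {\bf 451} (1995).
\bibitem{Gui} A. Guionnet, ``First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models'', Comm. Math. Phys. {\bf 244} (2004).
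\bibitem{GM} A. Guionnet, \'E. Maurel-Segala, ``Matrix models at low temperature'', arXiv:2210.05239.
\bibitem{GS} A. Guionnet, D. Shlyakhtenko, ``Free monotone transport'', Invent. Math. {\bf 197} (2014).
\bibitem{Jekel} D. Jekel, ``Conditional expectation, entropy, and transport for convex Gibbs laws in free probability'', arXiv:1906.10051.
\bibitem{JLS} D. Jekel, W. Li, D. Shlyakhtenko, ``Tracial smooth functions of non-commuting variables and the free Wasserstein manifold'', arXiv:2101.06572.
\bibitem{KO} R. Kenyon, A. Okounkov, ``Limit shapes and the complex Burgers equation'', Acta Math. {\bf 199} (2007).
\bibitem{KM} Y.-H. Kim, E. Milman, ``A generalization of Caffarelli's contraction theorem via (reverse) heat flow'', Math. Ann. {\bf 354} (2012).
\bibitem{Mat} A. Matytsin, ``On the large $N$ limit of the Itzykson--Zuber integral'', Nucl. Phys. B {\bf 411} (1994).
\bibitem{Morozov} A. Morozov, ``Pair correlator in the Itzykson--Zuber integral'', Mod. Phys. Lett. A {\bf 7} (1992).
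\bibitem{Rellich} F. Rellich, ``St\"orungstheorie der Spektralzerlegung I'', Math. Ann. {\bf 113} (1937).
\end{thebibliography}
\end{document}
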